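\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\epsilon}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Iterative Maximum Likelihood on Expanders\\ and Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ agents in a connected network holds an independent $N(\mu,1)$
signal. In the iterative maximum likelihood process of Mossel and Tamuz, every
agent repeatedly adopts the minimum variance unbiased combination of its own
and its neighbors' current estimators, and remembers nothing else. On
transitive graphs the variance is known to approach the optimum $1/n$, by
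symmetry.

We show that in large networks expansion can take the place of symmetry. On
every bounded degree expander the variance becomes polynomially small in $n$.
It becomes $(1+o(1))/n$ on almost every $d$-regular graph of girth at least
$\gamma\log_d n$, where $0<\gamma<1/2$ and $d$ is a large enough constant. The
same holds with high probability on $G(n,p)$ when $np\ge e^{C\sqrt{\log n}}$,
and the variance becomes $n^{-1+o(1)}$ when $np\ge\log^3n$. In all these cases
the number of iterations needed is at most three times the diameter.

Finally, we consider stochastic block models with generic positive rates and
degrees of order $n^\alpha$, where $0<\alpha<1$ and $1/\alpha$ is not an
integer. Here the greedy agents reach variance $(1+o(1))/n$ at the first
iteration at which any local procedure could, while simple averaging can lose
an arbitrarily large constant factor.
\end{abstract}

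\newpage
\section{Introduction}

Two classical models describe how a network pools noisy measurements. In the
first, agents repeatedly average their neighbors' opinions. This is simple,
but it weighs each signal by the degree of its owner \cite{DVZ,GJ}. In the
second, the agents are Bayesian and remember all they have seen. With Gaussian
signals they then find the optimal estimator \cite{DVZ}, and do so within $2nD$
iterations on a graph with $n$ vertices and diameter $D$ \cite{MOT}.

Mossel and Tamuz \cite{MT} introduced a model between the two. Their agents
have no memory, but they know the graph and combine the estimators currently in
front of them optimally. They proved that this greedy process is efficient on
transitive graphs and on the star, and that it is inefficient on a path with
four vertices. Their open problems include the following:
\begin{itemize}
\item On which graphs is the process efficient?
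\item How large is its price of anarchy, that is, the ratio of its limiting
  variance to the optimal one?
\item How fast is it?
\end{itemize}
For a general graph, the only upper bound on the variance that we know of is
the one in \cite{MT} that comes from the first iteration: the reciprocal of the
size of the largest neighborhood. For graphs of bounded degree it does not even
tend to zero.

The difficulty is that the agents' weights can be negative, change with time,
and come from inverting covariance matrices that may be nearly singular. Each
agent always improves on its neighbors, but the agents may come to agree on a
poor estimator, after which nothing more can be learned. On a transitive graph
this cannot happen, because symmetry keeps the average of all the estimators
equal to the optimal one.

We show that this conservation law holds approximately, and for long enough, on
graphs that need have no symmetry. This gives asymptotic answers to the three
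questions for broad classes of networks:
\begin{itemize}
\item On every bounded degree expander the variance becomes polynomially
  small, in logarithmic time.
\item On random regular graphs of large constant degree and logarithmic girth,
  and on Erd\H{o}s--R\'enyi graphs that are not too sparse, the price of
  anarchy tends to one.
\item On generic block models of polynomial degree (apart from a discrete set
  of exponents) it also tends to one, although that of averaging does not.
\end{itemize}

The closest later work concerns different models. Stolarczyk et al.\
\cite{SBBMJ} use the same update in layered networks, and determine when a
dense random network with three layers loses no information. Dasaratha, Golub
and Hak \cite{DGH} study stationary equilibria with a changing state and fresh
signals. They observe that neighbors of different types allow an agent to
filter out a common error, and the last step of our block model argument uses
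this idea. Kearns, Roth and Ryu \cite{KRR} and Bateni et al.\ \cite{BHHJT}
bound the error of repeated regression on acyclic networks, in which each agent
acts once and has features of its own.

\subsection{Formal Definition of the Model}

Let $G$ be a connected simple graph on a set $V$ of $n\ge2$ vertices, with
adjacency matrix $A$ and diameter $D$. Let $B(v,r)$ be the ball of radius $r$
around $v$, and let $N(v)=B(v,1)$. Thus $v\in N(v)$, although degrees do not
count $v$ itself.

The signals $X_v(0)\sim N(\mu,1)$ are independent. For $t\ge1$,
\begin{equation}\label{eq:model}
X_v(t)=\sum_{w\in N(v)}W_t(v,w)X_w(t-1),
\end{equation}
where the real weights $W_t(v,\cdot)$ sum to one and minimize $\Var[X_v(t)]$.
This determines $X_v(t)$ uniquely. The variances decrease to a limit that is
the same for all $v$ \cite{MT}, and we call $n$ times this limit the
\emph{price of anarchy}. We never need the estimators themselves to converge.

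For comparison, simple averaging over $N(v)$ converges to an estimator
$Y(\infty)$ whose weights are proportional to $|N(v)|$. Also, any unbiased
estimator that $v$ can compute in $t$ rounds of local communication has
variance at least $1/|B(v,t)|$.

When $G$ is random, the agents know its realization and all variances are
conditional on it. ``With high probability'' means with probability tending to
one as $n\to\infty$. We write $|\cdot|$ for the Euclidean norm, $\one$ and $J$
for the all-ones vector and matrix, and $\one_v$ for the indicator vector of
$v$. A vector is \emph{balanced} if its entries sum to zero.

\subsection{Statements of the main results}

\begin{itemize}
\item The agents learn on every expander.
\begin{theorem*}[\ref{thm:expander}]
Let $G$ have degrees at most $d$, where $d\ge3$. Suppose that some symmetric
stochastic matrix $P$, with $P(v,w)=0$ for $w\notin N(v)$, has norm at most
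$\lambda$ on balanced vectors, where $\frac4{3\sqrt{d-1}}\le\lambda<1$. Then
for all $v$ and $t\ge2D$,
\[
\Var[X_v(t)]\le\frac1n+\Big(\frac{26}{1-\lambda}\Big)^2n^{-\beta},
\qquad \beta=\frac{2\log(1/\lambda)}{\log(d-1)}.
\]
\end{theorem*}
For Ramanujan graphs, and for almost all $d$-regular graphs, one can take
$\beta=1-O(1/\log d)$.

\item Asymptotic efficiency is typical for regular graphs of large constant
degree and logarithmic girth.
\begin{theorem*}[\ref{thm:regular}]
For every $\gamma\in(0,1/2)$ there is a $d_0$ such that the following holds for
each fixed $d\ge d_0$. Let $G$ be uniform among the $d$-regular graphs on $n$
vertices with girth at least $\gamma\log_dn$. With high probability,
\[
n\Var[X_v(t)]\le1+n^{-\gamma/5}\qquad\text{for all $v$ and $t\ge3D$}.
\]
\end{theorem*}
This follows from Theorem~\ref{thm:girth}, a deterministic statement that
assumes only large degree, large girth, and strong spectral and vertex
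expansion.

\item It is also typical for Erd\H{o}s--R\'enyi graphs, down to subpolynomial
degrees.
\begin{theorem*}[\ref{thm:gnp}]
There is an absolute constant $C$ such that if $G\sim G(n,p)$ and
$d=np\ge\log^3n$, then with high probability
\[
n\Var[X_v(t)]\le1+\frac{C^{\log_dn}}{\sqrt d}
\qquad\text{for all $v$ and $t\ge3D$}.
\]
\end{theorem*}
The right hand side is $n^{o(1)}$ throughout this range. It is $1+o(1)$ when
$d\ge e^{C'\sqrt{\log n}}$, for a suitable absolute constant $C'$.

\item When the degrees are unequal, greed can correct the bias of averaging.
Fix positive $\rho_1,\dots,\rho_k$ with sum one, and a symmetric matrix
$c=(c_{ij})$ with positive entries. In the \emph{block model} there are
$\rho_in+O(1)$ vertices of type $i$, and vertices of types $i$ and $j$ are
joined independently with probability $c_{ij}d/n$.
\begin{theorem*}[\ref{thm:block}]
Let $d=n^\alpha$, where $0<\alpha<1$ and $1/\alpha$ is not an integer. For every
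$c$ outside the zero set of a nonzero polynomial (depending on $\rho$ and
$\alpha$), with high probability
\[
n\Var[X_v(t)]=1+o(1)\qquad\text{uniformly in $v$ and $t\ge\lceil1/\alpha\rceil$}.
\]
\end{theorem*}
No local procedure is faster, since the balls of radius
$\lceil1/\alpha\rceil-1$ have $o(n)$ vertices. For averaging, writing
$\bar c_i=\sum_jc_{ij}\rho_j$, we have
\[
n\Var[Y(\infty)]\to\frac{\sum_i\rho_i\bar c_i^{\,2}}{(\sum_i\rho_i\bar c_i)^2}.
\]
This exceeds one unless all the $\bar c_i$ are equal, and it can be made
arbitrarily large by including a small type of high degree.
\end{itemize}

The first three theorems share one method. We follow the process exactly for an
initial stretch of $s$ iterations, and make no attempt to compute the weights
afterwards. An agent's departure from averaging at time $s+r$ is a combination
of the time $s$ estimators within distance $r$ of it. While such balls are
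small, the departures of different agents are nearly uncorrelated, and so they
hardly move the population average. Meanwhile, greed contracts the estimators
towards that average at the rate guaranteed for averaging. The initial stretch
is a head start that allows the contraction to finish before the balls fill the
graph.

\subsubsection{Conjectures}
We conjecture that the price of anarchy tends to one on random regular graphs
without any girth condition, and on $G(n,p)$ throughout the connected range.
Our proofs do not reach these cases. Further questions appear in the
conclusion.

\section{General Proofs}

\subsection{Comparison with Averaging}

Let $x_v(t)\in\R^V$ be the vector of coefficients of $X_v(t)$ with respect to
the signals, and let $e_v(t)=x_v(t)-\one/n$. Since $e_v(t)$ is balanced,
\[
\Var[X_v(t)]=|x_v(t)|^2=\frac1n+|e_v(t)|^2 .
\]
Hence $e_v(t)$ is the point nearest to the origin in the affine hull of
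$\{e_w(t-1):w\in N(v)\}$, and every $y$ in this hull satisfies
\begin{equation}\label{eq:pythagoras}
|y|^2=|e_v(t)|^2+|y-e_v(t)|^2 .
\end{equation}
This is the orthogonality relation of \cite{MT}. In particular
$|e_v(t)|\le|e_w(t-1)|$ for $w\in N(v)$. A bound that holds for one agent at
time $t$ therefore holds for all agents from time $t+D$ on.

Fix a stochastic matrix $P$ with $P(v,w)=0$ for $w\notin N(v)$, reversible with
respect to a positive probability vector $\pi$. Suppose that its nontrivial
eigenvalues have absolute value at most $\lambda<1$. For a family of vectors
$y=(y_v)_{v\in V}$ write
\[
\bar y=\sum_v\pi_vy_v,\qquad \|y\|_\pi^2=\sum_v\pi_v|y_v|^2,\qquad
(Py)_v=\sum_wP(v,w)y_w .
\]
Then $\overline{Py}=\bar y$ and $\|Py\|_\pi\le|\bar y|+\lambda\|y\|_\pi$. Define
\[
a_t=\|e(t)\|_\pi,\qquad b_t=|\bar e(t)|,\qquad \delta(t)=e(t)-Pe(t-1).
\]
The vector $\delta_v(t)$ is agent $v$'s departure from averaging.

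\begin{lemma}\label{lem:drift}
Let $s,R\ge0$. Suppose that $|\bar\delta(s+r)|\le\eta_r\|\delta(s+r)\|_\pi$ for
$1\le r\le R$, where $\eta_r\ge0$ and $\sum_{r=1}^R\eta_r\le(1-\lambda)/2$.
Then for all $v$ and $t\ge s+R+1+D$,
\[
|e_v(t)|\le\lambda^{R+1}a_s+\frac2{1-\lambda}
\Big(b_s+a_s\sum_{r=1}^R\eta_r\lambda^r\Big).
\]
\end{lemma}
\begin{proof}
Apply Eq.~\ref{eq:pythagoras} with $y=(Pe(t-1))_v$ and average over $v$:
\[
a_t^2+\|\delta(t)\|_\pi^2=\|Pe(t-1)\|_\pi^2\le(b_{t-1}+\lambda a_{t-1})^2 .
\]
Let $b=\max_{s\le t\le s+R}b_t$. By induction, for $1\le r\le R+1$,
\begin{equation}\label{eq:contraction}
\max\{a_{s+r},\|\delta(s+r)\|_\pi\}\le\lambda^ra_s+\frac b{1-\lambda}.
\end{equation}
Since $\bar e(t)=\bar e(t-1)+\bar\delta(t)$, it follows that
\[
b\le b_s+\sum_{r=1}^R\eta_r\Big(\lambda^ra_s+\frac b{1-\lambda}\Big)
\le b_s+a_s\sum_{r=1}^R\eta_r\lambda^r+\frac b2 .
\]
Solving for $b$ and substituting in Eq.~\ref{eq:contraction} bounds $a_{s+R+1}$
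by the claimed quantity. Some agent has $|e_v(s+R+1)|\le a_{s+R+1}$, and $D$
iterations later all of them satisfy this bound.
\end{proof}

\subsection{Local Departures are Nearly Uncorrelated}

Let $M_s$ be the matrix whose columns are the vectors $x_w(s)$.

\begin{lemma}\label{lem:local}
Let $r\ge1$ and $\sigma,\kappa>0$. Suppose that $|M_sf|\le\sigma|f|$ for every
balanced $f$, and that $|M_sf|\ge\kappa|f|$ for every balanced $f$ supported in
a ball of radius $r$. Then $|\bar\delta(s+r)|\le\eta_r\|\delta(s+r)\|_\pi$ with
\[
\eta_r=\frac\sigma\kappa\,\max_w\sqrt{\pi(B(w,r))}.
\]
\end{lemma}
\begin{proof}
By Eq.~\ref{eq:model}, both $x_v(s+r)$ and $(Px(s+r-1))_v$ are affine
combinations of the $x_w(s)$ with $w\in B(v,r)$. Their difference is
$\delta_v(s+r)$, which therefore equals $M_sf_v$ for a balanced $f_v$ supported
in $B(v,r)$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_v\pi_vf_v(w)\Big)^2\le\pi(B(w,r))\sum_v\pi_vf_v(w)^2 .
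\]
Summing over $w$ gives $|\bar f|\le\max_w\sqrt{\pi(B(w,r))}\,\|f\|_\pi$. Finally,
$|\bar\delta(s+r)|\le\sigma|\bar f|$ and
$\kappa\|f\|_\pi\le\|\delta(s+r)\|_\pi$.
\end{proof}

Note that neither lemma assumes anything about the size of the weights used
after time $s$.

\subsection{Learning on Expanders}

\begin{theorem}\label{thm:expander}
Let $G$ have degrees at most $d$, where $d\ge3$. Suppose that some symmetric
stochastic matrix $P$, with $P(v,w)=0$ for $w\notin N(v)$, has norm at most
$\lambda$ on balanced vectors, where $\frac4{3\sqrt{d-1}}\le\lambda<1$. Let
$\beta=2\log(1/\lambda)/\log(d-1)$. Then for all $v$ and $t\ge2D$,
\[
\Var[X_v(t)]\le\frac1n+\Big(\frac{26}{1-\lambda}\Big)^2n^{-\beta}.
\]
\end{theorem}
\begin{proof}
Take $s=0$ and $\pi$ uniform, so that $M_0=I$, $b_0=0$ and $a_0\le1$. Put
$q=d-1$. Then $\lambda=q^{-\beta/2}$ with $0<\beta<1$. A ball of radius $r$ has
at most $3q^r$ vertices, so Lemma~\ref{lem:local} allows
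$\eta_r=\sqrt{3q^r/n}$.

Let $R\ge0$ be the least integer with $q^{R+1}>(1-\lambda)^2n/144$. If $R\ge1$,
then $\sum_{r=1}^R\eta_r\le6\sqrt{q^R/n}\le(1-\lambda)/2$, and no ball of radius
$R$ covers the graph. So in all cases Lemma~\ref{lem:drift} applies and $R<D$.
Using $\lambda\sqrt q\ge4/3$, we get
\[
\lambda^{R+1}\le\frac{12\,n^{-\beta/2}}{1-\lambda},\qquad
\sum_{r=1}^R\eta_r\lambda^r\le4\sqrt{3/n}\,(\lambda\sqrt q)^R\le7n^{-\beta/2}.
\]
Hence $|e_v(t)|\le26\,n^{-\beta/2}/(1-\lambda)$ for $t\ge2D$.
\end{proof}

For any family of bounded degree expanders one can take $P=I-\mathcal L/(2d)$,
where $\mathcal L$ is the Laplacian. Expansion alone, however, does not give
asymptotic efficiency.

\begin{proposition}
There is a family of bounded degree expanders on which
$n\Var[X_v(t)]\ge18/17$ for all $v$ and $t\ge1$.
\end{proposition}
\begin{proof}
Start with a bounded degree expander on $m$ vertices. Join each vertex $u$ to
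one end of a new edge, and to one center of a new double star (two adjacent
centers, with two leaves each). The result is an expander on $n=9m$ vertices.

Let $h_u$ equal $1$ on the two centers and on the far end of the new edge, $-1$
on the four leaves and on the near end, and $0$ elsewhere. Then $(A+I)h_u=0$.
So all the $x_v(1)$, and hence all the later $x_v(t)$, are orthogonal to $h_u$.
The vector $y=\one+\frac14\sum_uh_u$ thus satisfies $\langle x_v(t),y\rangle=1$,
while $|y|^2=n-m/2=17n/18$.
\end{proof}

\subsection{Efficiency for Expanders of Large Girth}

For $S\subseteq V$, let $\Gamma(S)$ be the set of vertices adjacent to some
vertex of $S$.

\begin{theorem}\label{thm:girth}
For every $\gamma\in(0,1]$ and $K\ge1$ there is a $d_0$ such that the following
holds for $d\ge d_0$ and $n\ge n_0(d,\gamma,K)$. Let $G$ be $d$-regular, and
suppose that
\begin{enumerate}
\item[(i)] its girth is at least $\gamma\log_dn$;
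\item[(ii)] $|Af|\le K\sqrt d\,|f|$ for every balanced $f$;
\item[(iii)] $|\Gamma(S)|\ge(d-K)|S|$ whenever $|S|\le n^{1-\gamma/30}$.
\end{enumerate}
Then $n\Var[X_v(t)]\le1+n^{-\gamma/5}$ for all $v$ and $t\ge3D$.
\end{theorem}

We first describe the process while it sees only a tree. There it is the method
of steepest descent, and the monotonicity of variances in the next proof is due
to Akaike \cite{Akaike}.

\begin{lemma}\label{lem:tree}
For each $d\ge3$ there are numbers $m_0,m_1,\dots$ such that, on every
$d$-regular graph of girth greater than $2s+1$,
\[
M_s=\phi_s(A),\qquad
\phi_s(y)=\prod_{t=0}^{s-1}\frac{y-m_t\sqrt d}{d-m_t\sqrt d}.
\]
Moreover, $\sup_t|m_t|\to0$ as $d\to\infty$.
\end{lemma}
\begin{proof}
The vector $x_v(s)$ is determined by $B(v,s)$, so we may compute on the infinite
$d$-regular tree. Let $\nu$ be the spectral measure of $A/\sqrt d$ at a vertex
of the tree. It has a density, is supported in $[-2,2]$, and tends to the
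semicircle law as $d\to\infty$ \cite{McKay}.

Suppose that $x_w(t)=\phi_t(A)\one_w$ for all $w$, and put $x=x_v(t)$. By
symmetry and uniqueness, $v$ may give equal weights to the $d$ vertices adjacent
to it. Thus $x_v(t+1)$ is the shortest vector of the form $x-\zeta(d-A)x$. The
minimizing coefficient is
\[
\zeta=\frac{\langle x,(d-A)x\rangle}{|(d-A)x|^2}=\frac1{d-m_t\sqrt d},
\]
where $m_t$ is the mean of the probability measure $\nu_t$ proportional to
$(1-y/\sqrt d)\,\phi_t(y\sqrt d)^2\,\nu(dy)$. This proves the formula.

Let $v_t$ be the variance of $\nu_t$. Then $\nu_{t+1}=(y-m_t)^2\nu_t/v_t$, and so
\[
v_tv_{t+1}=\int(y-m_t)^2(y-m_{t+1})^2d\nu_t
\ge\Big(\int(y-m_t)(y-m_{t+1})\,d\nu_t\Big)^2=v_t^2 .
\]
Hence $v_t$ is nondecreasing, and $m_t^2\le4-v_t\le4-v_{t_0}$ for $t\ge t_0$.

For fixed $t$, induction shows that as $d\to\infty$ the measure $\nu_t$ tends to
the probability measure proportional to $y^{2t}\sqrt{4-y^2}\,dy$. This limit has
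mean zero, and its variance tends to $4$ as $t\to\infty$. Choosing first $t_0$
and then $d$ large makes all the $m_t$ as small as we like.
\end{proof}

So $\phi_s(A)$ can be unusually small only on the part of the spectrum near
zero. The next lemma will show that a vector of small support cannot be
concentrated there. Its proof is the ordering argument of Berinde et al.\
\cite{BGIKS}; see \cite{AGR} for its use with exponents other than one.

\begin{lemma}\label{lem:rip}
Let $G$ be $d$-regular and satisfy (iii), with $d>16K$. Define $q\in(1,2)$ by
$d^{2-q}=16K$. Then $\|Af\|_q\ge\frac14\sqrt d\,\|f\|_q$ for every $f$ with at
most $n^{1-\gamma/30}$ nonzero entries.
\end{lemma}
\begin{proof}
List the support as $w_1,w_2,\dots$ in decreasing order of $|f|$. Call an
adjacent pair $(w_i,u)$ \emph{late} if $u$ is also adjacent to some $w_j$ with
$j<i$, and let $k_i$ be the number of late pairs at $w_i$. By (iii),
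\[
k_1+\dots+k_j=dj-|\Gamma(\{w_1,\dots,w_j\})|\le Kj .
\]
Summation by parts gives $\sum_ik_i|f(w_i)|^q\le K\|f\|_q^q$.

Write $Af=g+h$, where $h$ is the contribution of the late pairs. Each entry of
$g$ has at most one term, and each entry of $h$ has at most $d$. Therefore
\[
\|g\|_q^q\ge(d-K)\|f\|_q^q\ge\frac d2\|f\|_q^q,\qquad
\|h\|_q^q\le d^{q-1}K\|f\|_q^q=\frac d{16}\|f\|_q^q .
\]
The claim follows, since $d^{1/q}(2^{-1/q}-16^{-1/q})\ge\frac14\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
Put $L=\log_dn$ and $\eps=\gamma/30$, and let
\[
s=\lfloor10\eps L\rfloor,\qquad j=\lceil\eps L\rceil,\qquad
R=\lfloor(1-3\eps)L\rfloor,\qquad \theta=\tfrac18(4\sqrt K)^{-1/\eps}.
\]
Constants $C$ in this proof depend only on $\gamma$ and $K$. Since
$C^L=n^{\log C/\log d}$, we can make $C^L$ smaller than any fixed positive power
of $n$ by increasing $d_0$. We take $P=A/d$ and $\lambda=K/\sqrt d\le1/2$. By (i),
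Lemma~\ref{lem:tree} applies to $s$, and we may assume that $|m_t|\le\theta/2$
for all $t$.

Let $f$ be balanced and supported in a ball of radius $R$. For $i<j$ the support
of $A^if$ has at most $3d^{R+j-1}\le n^{1-\eps}$ vertices. Apply
Lemma~\ref{lem:rip} $j$ times, and use
$|y|\le\|y\|_q\le n^{1/q-1/2}|y|\le(4\sqrt K)^L|y|$. This gives
\[
|A^jf|\ge(4\sqrt K)^{-L}\big(\tfrac14\sqrt d\big)^j|f|\ge(2\theta\sqrt d)^j|f| .
\]
Let $\Pi$ be the projection onto the eigenspaces of $A$ whose eigenvalues have
absolute value at least $\theta\sqrt d$. By (ii),
$|A^jf|\le(\theta\sqrt d)^j|f|+(K\sqrt d)^j|\Pi f|$, and therefore
\[
|\Pi f|\ge(\theta/K)^j|f| .
\]
Write $Z=\prod_{t<s}(d-m_t\sqrt d)\ge(d/2)^s$. By Lemma~\ref{lem:tree}, the
hypotheses of Lemma~\ref{lem:local} hold for all $r\le R$ with
\[
\sigma=\frac{(2K\sqrt d)^s}Z,\qquad
\kappa=\frac{(\theta\sqrt d/2)^s(\theta/K)^j}Z .
\]
The powers of $d$ cancel in the ratio, so $\sigma/\kappa\le C^L$ and
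$\eta_r\le C^L\sqrt{d^r/n}$. For large $d$ and $n$ it follows that
\[
\sum_{r=1}^R\eta_r\le C^Ln^{-3\eps/2}\le\frac14,\qquad
\sum_{r=1}^R\eta_r\lambda^r\le\frac{C^L}{\sqrt n},\qquad
\lambda^{R+1}\le\frac{C^Ln^{3\eps/2}}{\sqrt n}.
\]
Since $e_v(s)=\phi_s(A)(\one_v-\one/n)$, we have $b_s=0$ and
$a_s\le\sigma\le C^Ld^{-s/2}$. Also $s\le D$ and $R<D$. For $t\ge3D$,
Lemma~\ref{lem:drift} now gives
\[
n|e_v(t)|^2\le C^Ld^{-s}n^{3\eps}\le C^Ld\,n^{-7\eps}\le n^{-6\eps}
=n^{-\gamma/5}.\qedhere
\]
\end{proof}

\section{Random Examples}

We treat three families. The first is covered by Theorem~\ref{thm:girth}. In
the second the graph is irregular and has short cycles, and we use a head start
of a single iteration. In the third, averaging is itself inefficient, and so a
different argument is needed.

\subsection{Regular Graphs of Large Girth}

\begin{theorem}\label{thm:regular}
For every $\gamma\in(0,1/2)$ there is a $d_0$ such that the following holds for
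each fixed $d\ge d_0$. Let $G$ be uniform among the $d$-regular graphs on $n$
vertices ($dn$ even) with girth at least $\gamma\log_dn$. With high probability,
$n\Var[X_v(t)]\le1+n^{-\gamma/5}$ for all $v$ and $t\ge3D$.
\end{theorem}

The girth condition is a very unlikely event, so the usual properties of random
regular graphs have to be checked again. We use three known facts, for fixed
$d\ge3$.
\begin{itemize}
\item If $(d-1)^{2g-1}=o(n)$, then a uniform $d$-regular graph has girth greater
than $g$ with probability $\exp(-\sum_{r=3}^g(d-1)^r/(2r)+o(1))$ \cite{MWW}. Our
girth condition thus has probability at least $\exp(-n^\gamma)$ for large $n$.
\item With high probability, the nontrivial eigenvalues of a uniform $d$-regular
graph have absolute value at most $2\sqrt{d-1}+o(1)$ \cite{Friedman}.
\item The pairing model yields a simple graph with probability bounded away from
zero, and this graph is then uniform. If a function $F$ of the pairing changes by
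at most $a$ when two pairs are switched, then
$\Prob(|F-\E F|\ge1)\le2\exp(-1/(dna^2))$ \cite[Theorem 2.19]{Wormald}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
We verify (ii) and (iii) with $K=10$. Let $\eps=\gamma/30$ and
$g=\lceil\gamma\log_dn\rceil$.

\emph{Small sets are sparse.} Let $H$ be a set of $o(n)$ edges, and let
$uv\notin H$. Consider a graph in our class that contains $H$ and $uv$. Choose an
oriented edge $xy$ of it, not in $H$, with both ends at distance greater than $g$
from $\{u,v\}$. There are at least $dn/2$ choices. Replace $uv$ and $xy$ by $ux$
and $vy$.

A cycle through a new edge contains a path of retained edges either between
$\{u,v\}$ and $\{x,y\}$ or between $u$ and $v$. So the new graph still has girth
at least $g$. It contains $H$, and it arises in at most $d^2$ ways. Hence
$\Prob(uv\in G\mid H\subseteq G)\le2d/n$, and by induction
$\Prob(H\subseteq G)\le(2d/n)^{|H|}$.

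The probability that some set of $k\le n^{1-\eps/2}$ vertices spans at least
$(1+1/d)k$ edges is therefore at most
\[
\sum_{1\le k\le n^{1-\eps/2}}\Big(\frac{en}k\Big)^k
\Big(\frac{edk}n\Big)^{(1+1/d)k}=o(1).
\]
We assume from now on that there is no such set.

\emph{Vertex expansion.} Let $|S|\le n^{1-\eps}$ and $U=S\cup\Gamma(S)$, so that
$|U|\le(d+1)|S|$. The number of edges that meet $S$ is at least
$d|S|-(1+1/d)|S|$. It is at most $(1+1/d)|U|\le|U|+(1+1/d)|S|$. Thus
$|\Gamma(S)|\ge|U|-|S|\ge(d-4)|S|$, which proves (iii).

\emph{Eigenvalues.} Every subgraph of $G[U]$ has a vertex of degree at most two.
So $G[U]$ can be oriented with out-degrees at most two, and its adjacency matrix
has norm at most $2\sqrt{2d}$. Writing $A'=A-\frac dnJ$, we conclude that
$|A'h|\le3\sqrt d\,|h|$ for large $n$ and all $h$ with at most $n^{1-\eps}$
nonzero entries.

Let $F$ be the maximum of $|\langle l,A'l\rangle|$ over all $l$ with $|l|\le1$
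and $\|l\|_\infty^2\le n^{\eps-1}$. In the pairing model a switch changes $F$ by
at most $8n^{\eps-1}$. The second and third facts show that $\E F\le2\sqrt d+1$,
and then that
\[
\Prob(F>2\sqrt d+2)\le2\exp(-n^{1-2\eps}/(64d))=o(\exp(-n^\gamma)).
\]
Hence $F\le2\sqrt d+2$ with high probability in our class too. Any unit vector
can be written as $f=h+l$, where $h$ consists of the entries whose squares exceed
$n^{\eps-1}$. Then
\[
|\langle f,A'f\rangle|\le|\langle l,A'l\rangle|+|\langle f+l,A'h\rangle|
\le F+6\sqrt d\le10\sqrt d ,
\]
which proves (ii).
\end{proof}

\subsection{Erd\H{o}s--R\'enyi Graphs}

\begin{theorem}\label{thm:gnp}
There is an absolute constant $C$ such that if $G\sim G(n,p)$ and
$d=np\ge\log^3n$, then with high probability
$n\Var[X_v(t)]\le1+C^{\log_dn}/\sqrt d$ for all $v$ and $t\ge3D$.
\end{theorem}

We use two known facts. First, if the edges of a graph are independent, with
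probabilities at most $d/n$ where $d\ge\log n$, then with high probability
\begin{equation}\label{eq:norm}
\|A-\E A\|\le C\sqrt d
\end{equation}
in operator norm \cite[Theorem 5.2]{LR}. Second, let $Y$ be a sum of independent
positive semidefinite $m\times m$ matrices of norm at most $a$, with
$\E Y\succeq bI$. Then $Y\succeq\frac b2I$ except with probability
$me^{-b/(8a)}$ \cite[Theorem 1.1]{Tropp}.

Put $\tilde A=A+I-pJ$. With high probability $\|\tilde A\|\le C\sqrt d$ and
$d/2\le|N(v)|\le2d$ for all $v$, and we assume this throughout the subsection.

\begin{lemma}\label{lem:layers}
Suppose also that $p\le1/2$. With high probability, for every $r\ge1$ and every
$f$ supported in a ball $B(v,r)$ with at most $n/\sqrt d$ vertices,
\[
|(A+I)f|\ge C^{-r}\sqrt d\,|f| .
\]
\end{lemma}
\begin{proof}
Fix $v$, and let $S_i$ be the set of vertices at distance $i$ from $v$. Let $A_i$
be the $S_{i+1}\times S_i$ block of $A$. Explore the graph from $v$ until $S_i$ is
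known, and suppose that $|B(v,i)|\le n/\sqrt d$. The edges between $S_i$ and the
at least $n/2$ vertices $u\notin B(v,i)$ are still unexposed. Hence
$A_i^TA_i=\sum_uy_uy_u^T$, where the vectors $y_u\in\{0,1\}^{S_i}$ have
independent Bernoulli$(p)$ entries.

We have $\E[y_uy_u^T]\succeq\frac p2I$. Since $p|S_i|\le\sqrt d$, the Chernoff
bound gives $\Prob(|y_u|^2>3\sqrt d)\le e^{-\sqrt d}$. Replace $y_u$ by zero on
this event. This decreases the sum, and each term still has expectation at least
$\frac p3I$. The second fact then gives $A_i^TA_i\succeq\frac d{12}I$, except with
probability $ne^{-\sqrt d/144}$. By a union bound this holds for all such $v$ and
$i$.

Now let $f$ be as in the statement, and put $g=(A+I)f$. Write $f_i$ and $g_i$ for
the restrictions to $S_i$. The $B(v,r)\times B(v,r)$ block of $A+I$ has norm at
most $\|\tilde A\|+p|B(v,r)|\le C\sqrt d$. Edges join only equal or consecutive
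layers, and $f_i=0$ for $i>r$. So for $0\le i\le r$,
\[
\sqrt{d/12}\,|f_i|\le|A_if_i|\le|g_{i+1}|+C\sqrt d\,(|f_{i+1}|+|f_{i+2}|).
\]
Downward induction from $i=r$ gives $|f|\le C^r|g|/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gnp}]
Let $\Delta$ be the diagonal matrix with entries $|N(v)|$. Take
$P=\Delta^{-1}(A+I)$, so that $\pi_v$ is proportional to $|N(v)|$ and
$\pi_v\le4/n$. Take $s=1$. The first iteration is simple averaging, so $M_1=P^T$
and $\bar x(1)=\pi$. Since $\Delta\one=d\one+\tilde A\one$,
\[
a_1\le\sqrt{2/d},\qquad
b_1=|\pi-\one/n|\le\frac{|\tilde A\one|}{nd/2}\le\frac C{\sqrt{nd}},\qquad
|\Delta^{-1}\one-\one/d|\le\frac{C\sqrt{nd}}{d^2}.
\]
For balanced $f$ we have
\[
P^Tf=\tilde A\Delta^{-1}f+p\,\langle\Delta^{-1}\one-\one/d,f\rangle\one,
\]
so $|P^Tf|\le C|f|/\sqrt d$. This also bounds the nontrivial eigenvalues of $P$,
and we may take $\sigma=\lambda=C/\sqrt d\le1/2$.

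A ball of radius $r$ has at most $(2d)^r$ vertices. If $r\ge1$ and
$(2d)^r\le n/\sqrt d$, then $p\le1/2$, and Lemma~\ref{lem:layers} applied to
$\Delta^{-1}f$ allows $\kappa=C^{-r}/\sqrt d$. By Lemma~\ref{lem:local}, we may
then take $\eta_r=C_1^r\sqrt{d^r/n}$ for an absolute constant $C_1\ge1$.

Let $R\ge0$ be the largest integer with $(4C_1^2d)^R\le n/\sqrt d$. Then $R<D$ and
$R\le\log_dn$. For $1\le r\le R$ we have $\eta_r\le2^{-r}d^{-1/4}$, so
Lemma~\ref{lem:drift} applies. Furthermore,
\[
\sum_{r=1}^R\eta_r\lambda^r\le\frac{C^R}{\sqrt n},\qquad
\lambda^{R+1}\le\frac{C^{R+1}d^{1/4}}{\sqrt n},
\]
the latter by the maximality of $R$. Hence $n|e_v(t)|^2\le C^{R+1}/\sqrt d$ for
$t\ge2D+1$. Since $\log_dn\ge1$, the theorem follows.
\end{proof}

\subsection{Block Models}

\begin{theorem}\label{thm:block}
Consider the block model with $d=n^\alpha$, where $0<\alpha<1$ and $1/\alpha$ is
not an integer. For every positive symmetric $c$ outside the zero set of a nonzero
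polynomial (depending on $\rho$ and $\alpha$), with high probability
$n\Var[X_v(t)]=1+o(1)$ uniformly in $v$ and $t\ge\lceil1/\alpha\rceil$.
\end{theorem}

Put $T=\lceil1/\alpha\rceil\ge2$. Both $d^{T-1}/n$ and $n/d^T$ are negative powers
of $n$. Constants may now depend on $\alpha$, $\rho$ and $c$. Let $\tau(v)$ be the
type of $v$, and let $Q_{ij}=c_{ij}\rho_j$. With high probability
Eq.~\ref{eq:norm} holds, and every vertex of type $i$ is adjacent to
$(Q_{ij}+o(1))d$ vertices of type $j$. In Appendix~\ref{app:weights} we prove that
before time $T$ the weights depend, asymptotically, only on the types.

\begin{lemma}\label{lem:weights}
For $c$ outside the zero set of a nonzero polynomial there are numbers
$\omega_t(i,j)$, $1\le t<T$, with the following properties.
\begin{enumerate}
\item[(a)] With high probability, uniformly over adjacent $v$ and $w$,
\[
W_t(v,w)=\frac{\omega_t(\tau(v),\tau(w))+o(1)}d,\qquad W_t(v,v)=o(d^{-1/2}).
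\]
\item[(b)] The $k\times k$ matrices $\Omega_t=(Q_{ij}\omega_t(i,j))$ are
invertible, and their rows sum to one.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
It suffices to exhibit one good combination that is available to $v$ at time $T$.
We use row vectors. Choose $\xi\in\R^k$ with
$\xi\Omega_{T-1}\cdots\Omega_1=\rho$. By (b) this is possible, and
$\sum_j\xi_j=1$. Let $u_0\in\R^V$ divide the weight $\xi_j$ equally among the
vertices of type $j$ adjacent to $v$. The corresponding estimator has coefficient
vector $u=u_0W_{T-1}\cdots W_1$, and we show that $|u-\one/n|=o(n^{-1/2})$.

For vertices $y,w$ of types $i,j$ define
\[
W'_t(y,w)=\frac{A(y,w)\,\omega_t(i,j)}d,\qquad
F_t(y,w)=\frac{c_{ij}\,\omega_t(i,j)}n .
\]
Applying Eq.~\ref{eq:norm} block by block gives $\|W'_t-F_t\|\le C/\sqrt d$. Let
$u_l=u_{l-1}W'_{T-l}$ for $1\le l<T$. By the degree estimates, $\|u_l\|_1\le C$,
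and the vector of sums of $u_l$ over the types is
$\xi\Omega_{T-1}\cdots\Omega_{T-l}+o(1)$. The entries of $F_t$ are $O(1/n)$, so
$|u_l|\le Cn^{-1/2}+Cd^{-1/2}|u_{l-1}|$. As $|u_0|\le Cd^{-1/2}$, we get
\begin{equation}\label{eq:spread}
|u_l|\le C\big(n^{-1/2}+d^{-(l+1)/2}\big).
\end{equation}
By the choice of $\xi$, every entry of $u_{T-2}F_1$ is $(1+o(1))/n$. Therefore
\[
|u_{T-1}-\one/n|\le o(n^{-1/2})+Cd^{-1/2}|u_{T-2}|=o(n^{-1/2}).
\]

It remains to compare $u$ with $u_{T-1}$. Let $U=A/d+I/\sqrt d$. By (a), the
entries of $W_t$ and $W'_t$ are bounded in absolute value by those of $CU$, and the
entries of $W_t-W'_t$ by those of $o(1)U$. So $u-u_{T-1}$ is bounded entrywise by
$o(1)\,u_0^+U^{T-1}$, where $u_0^+$ is the vector of absolute values of $u_0$. The
argument for Eq.~\ref{eq:spread} applies to $U$ as well, and gives
$|u_0^+U^{T-1}|\le Cn^{-1/2}$.
\end{proof}

\section{Conclusion}

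On the networks of the last section, agents need neither memory nor symmetry in
order to pool almost all of their information quickly. Several questions remain.
\begin{itemize}
\item Can the girth condition in Theorem~\ref{thm:regular} be dropped, and does
the result hold for all $d\ge3$? The obstacle to the former is that we do not
control the process near the few short cycles.
\item Does the price of anarchy of $G(n,p)$ tend to one for polylogarithmic
degrees? Theorem~\ref{thm:gnp} gives only $n^{o(1)}$ there. Our method would need
a head start of order $\log n/(\log d)^2$ iterations.
\item What happens in the exceptional block models, such as those in which $c$ has
rank one?
\item Can the price of anarchy of a bounded degree expander be as large as a power
of $n$?
\end{itemize}

\appendix
\section{Analysis of the Weights in the Block Model}\label{app:weights}

Let $N_r(u,w)$ be the number of non-backtracking walks of length $r$ from $u$ to
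$w$, and let $N_r=\max_{u,w}N_r(u,w)$. The next proof is the usual argument with
maximal disjoint families, as in \cite{Spencer}.

\begin{lemma}\label{lem:walks}
With high probability, $N_r\le n^{o(1)}\max\{1,d^r/n\}$ for all $r\le2T$.
\end{lemma}
\begin{proof}
Clearly $N_0,N_1\le1$. Fix $u,w$ and $2\le r\le T$. A non-backtracking walk of
length $r$ from $u$ to $w$ visits $m$ vertices outside $\{u,w\}$, where
$1\le m<r$. Call these its inner vertices. Each lies on at least two distinct edges
of the walk, and some edge joins them to $\{u,w\}$. So at least $m+1$ distinct
edges of the walk meet the inner vertices. Summed over all potential walks, the
probability that the edges meeting the inner vertices are present is at most
$C\sum_{m<r}n^m(d/n)^{m+1}\le Cd^r/n$.

For walks with disjoint sets of inner vertices these events are independent. The
probability that there are $q$ such walks is thus at most $(Cd^r/n)^q/q!$, which is
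less than $n^{-3}$ for $q=\lceil C'\max\{\log n,d^r/n\}\rceil$. So with high
probability, for all $u$ and $w$, a maximal disjoint family has at most $rq$ inner
vertices in total, and every walk passes through one of them. Hence
\[
N_r\le rq\sum_{a=1}^{r-1}N_aN_{r-a}.
\]
By induction $N_r\le n^{o(1)}$ for $r<T$, and $N_T\le n^{o(1)}d^T/n$. For $r>T$ use
$N_r\le(Cd)^{r-T}N_T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
We construct the $\omega_t(i,j)$ inductively as rational functions of $c$, starting
with $\omega_1(i,j)=1/\sum_lQ_{il}$. Suppose that (a) holds up to time $t\le T-2$,
and let $\Sigma(u,w)=d^t\langle x_u(t),x_w(t)\rangle$.

\emph{The covariances.} The matrix $\Sigma$ equals
$d^tW_t\cdots W_1W_1^T\cdots W_t^T$, where the superscript denotes transposition.
So $\Sigma(u,w)$ is a sum over walks of length $2t$ from $u$ to $w$, which are
allowed to pause. Erasing the pauses and backtracks of a walk leaves a
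non-backtracking walk, its \emph{reduction}.

At most $Cd^{(2t-h-r)/2}$ walks have $h$ pauses and a given reduction of length
$r$. Indeed, in the universal cover only $(2t-h-r)/2$ of their steps lead away from
the endpoint. A move has weight $O(1/d)$ and a pause has weight $o(d^{-1/2})$. So
these walks contribute $O(d^{-r/2})$ to $\Sigma$ if $h=0$, and $o(d^{-r/2})$ if
$h>0$.

Consider the walks without pauses whose reduction is trivial, or is a given path
$w,v,w'$. Up to lower order terms, such a walk explores a tree in the universal
cover, crossing each edge of the reduction once and each other edge of the tree
twice. We sum over the finitely many shapes and types of such trees. The trivial
reduction at a vertex of type $j$ contributes $g_j+o(1)$. A path with types $j,i,l$
contributes $(h_i(j,l)+o(1))/d$. Here $g_j$ and $h_i(j,l)$ are polynomials in the
entries of $Q$ and $\omega_1,\dots,\omega_t$.

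We claim that, uniformly over vertices $v$ of type $i$ and $w\sim v$,
\begin{gather}
\Sigma(w,w)=g_{\tau(w)}+o(1),\qquad \Sigma(v,w)=o(d^{-1/2}),\label{eq:cov1}\\
\sum_{w'\sim v,\ w'\ne w}\Big|\Sigma(w,w')-\frac{h_i(\tau(w),\tau(w'))}d\Big|=o(1).
\label{eq:cov2}
\end{gather}
Recall that $d^{t+1}/n$ is a negative power of $n$. By Lemma~\ref{lem:walks},
reductions of length $2\le r\le2t$ contribute to any one entry at most
\[
Cd^{-r/2}N_r\le n^{o(1)}\max\{d^{-1},d^t/n\}=o(d^{-1/2}).
\]
A reduction of length one requires a pause, by parity. This proves
Eq.~\ref{eq:cov1}.

For Eq.~\ref{eq:cov2}, consider all reductions of length $1\le r\le2t$ from $w$ to a
vertex adjacent to $v$, other than the paths $w,v,w'$. Those whose penultimate
vertex is not $v$ extend to $v$ without backtracking, so there are at most
$N_{r+1}$ of them. The others have $r\ge3$, and there are at most $CdN_{r-1}$ of
them. By Lemma~\ref{lem:walks}, $d^{-r/2}N_{r+1}=o(1)$, and
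$d^{1-r/2}N_{r-1}=o(1)$ for $r\ge3$. This proves the claim.

\emph{The new weights.} If the $N(v)\times N(v)$ block of $\Sigma$ is invertible,
then $W_{t+1}(v,\cdot)$ is proportional to the solution $y$ of
\[
\sum_{w'\in N(v)}\Sigma(w,w')y_{w'}=1,\qquad w\in N(v).
\]
Substitute $y_v=\sqrt d\,y_*$, and divide the equation for $v$ by $\sqrt d$. By
Eqs.~\ref{eq:cov1} and \ref{eq:cov2}, the system becomes
\[
g_iy_*=0,\qquad
g_{\tau(w)}y_w+\frac1d\sum_{w'\sim v}h_i(\tau(w),\tau(w'))\,y_{w'}=1\quad(w\sim v),
\]
up to errors that are $o(1)$ in the $\ell_\infty\to\ell_\infty$ norm for the matrix
and in $\ell_\infty$ for the right hand side.

Let $H_i$ be the $k\times k$ matrix with entries $g_j1_{j=l}+h_i(j,l)Q_{il}$.
Suppose that all the $g_j$ are nonzero and that $H_i$ is invertible. Then the
displayed system has an inverse that is bounded in $\ell_\infty$. To see this,
average its equations over each type. This gives a system with matrix $H_i+o(1)$
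for the type averages of $y$, and each $y_w$ can then be read from its own equation.

The perturbed system is therefore invertible as well, and
\[
y_w=(H_i^{-1}\one)_{\tau(w)}+o(1),\qquad y_v=o(\sqrt d).
\]
If also $z_i=\sum_lQ_{il}(H_i^{-1}\one)_l$ is nonzero, then normalizing proves (a)
at time $t+1$, with
\[
\omega_{t+1}(i,j)=(H_i^{-1}\one)_j/z_i .
\]
The rows of $\Omega_{t+1}$ sum to one by construction.

\emph{Genericity.} We need finitely many rational functions of $c$ to be nonzero:
the $g_j$, $\det H_i$, $z_i$ and $\det\Omega_t$ of each stage. It suffices to check
that all of them are defined and nonzero at one symmetric matrix. We take
$c=\mathrm{diag}(1/\rho_i)$, for which $Q=I$.

Suppose inductively that $\omega_1,\dots,\omega_t$ are defined there and have
diagonal entries equal to one, as is true for $t=1$. In $g_j$ and $h_i(i,i)$ only
the trees with a single type contribute, each with weight one. So $g_j>0$ and
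$h_i(i,i)\ge0$. The off-diagonal entries of $H_i$ lie in column $i$, whence
\[
\det H_i=(g_i+h_i(i,i))\prod_{j\ne i}g_j>0,\qquad
z_i=(H_i^{-1}\one)_i=\frac1{g_i+h_i(i,i)}>0 .
\]
Thus $\omega_{t+1}$ is defined there and $\omega_{t+1}(i,i)=1$. In particular
$\Omega_t=I$ at this point for every $t<T$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Akaike} H.~Akaike. On a successive transformation of probability
distribution and its application to the analysis of the optimum gradient method.
\emph{Ann. Inst. Statist. Math.}, 11:1--16, 1959.

\bibitem{AGR} Z.~Allen-Zhu, R.~Gelashvili and I.~Razenshteyn. Restricted isometry
property for general $p$-norms. \emph{IEEE Trans. Inform. Theory}, 62, 2016.

\bibitem{BHHJT} M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz and
S.~Taherijam. Optimal rates for agentic networked information aggregation.
arXiv:2609.05318, 2026.

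\bibitem{BGIKS} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff and M.~Strauss.
Combining geometry and combinatorics: a unified approach to sparse signal
recovery. In \emph{Proc. 46th Allerton Conference}, 2008.

\bibitem{DGH} K.~Dasaratha, B.~Golub and N.~Hak. Learning from neighbors about a
changing state. \emph{Rev. Econom. Stud.}, 90, 2023. arXiv:1801.02042.

\bibitem{DVZ} P.~DeMarzo, D.~Vayanos and J.~Zwiebel. Persuasion bias, social
influence, and unidimensional opinions. \emph{Quart. J. Econom.}, 118:909--968,
2003.

\bibitem{Friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and
related problems. \emph{Mem. Amer. Math. Soc.}, 195(910), 2008.

\bibitem{GJ} B.~Golub and M.~O. Jackson. Na\"ive learning in social networks and
the wisdom of crowds. \emph{Amer. Econom. J.: Microeconomics}, 2:112--149, 2010.

\bibitem{KRR} M.~Kearns, A.~Roth and E.~Ryu. Networked information aggregation via
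machine learning. arXiv:2507.09683, 2025.

\bibitem{LR} J.~Lei and A.~Rinaldo. Consistency of spectral clustering in
stochastic block models. \emph{Ann. Statist.}, 43:215--237, 2015.

\bibitem{McKay} B.~D. McKay. The expected eigenvalue distribution of a large
regular graph. \emph{Linear Algebra Appl.}, 40:203--216, 1981.

\bibitem{MWW} B.~D. McKay, N.~C. Wormald and B.~Wysocka. Short cycles in random
regular graphs. \emph{Electron. J. Combin.}, 11:R66, 2004.

\bibitem{MOT} E.~Mossel, N.~Olsman and O.~Tamuz. Efficient Bayesian learning in
social networks with Gaussian estimators. In \emph{Proc. 54th Allerton
Conference}, 2016. arXiv:1002.0747.

\bibitem{MT} E.~Mossel and O.~Tamuz. Iterative maximum likelihood on networks.
arXiv:0904.4903, 2009.

\bibitem{Spencer} J.~Spencer. Counting extensions. \emph{J. Combin. Theory Ser.
A}, 55:247--255, 1990.

\bibitem{SBBMJ} S.~Stolarczyk, M.~Bhardwaj, K.~E. Bassler, W.~J. Ma and
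K.~Josi\'c. Loss of information in feedforward social networks.
arXiv:1609.09529, 2016.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{Wormald} N.~C. Wormald. Models of random regular graphs. In
\emph{Surveys in Combinatorics}, pages 239--298. Cambridge University Press, 1999.

\end{thebibliography}
\end{document}
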